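\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\df}{def}

\title{Tight Bounds for Private Correlation Clustering over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A correlation clustering of an $n$-vertex complete signed graph can be released under edge differential privacy with a constant approximation ratio and additive error $\tO(n)$. We determine how much of this guarantee survives when the graph undergoes $T$ updates and the clustering must be kept current. If the whole history of an edge is protected, the optimal additive error at ratio $\alpha$ is
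$\tTheta\bigl(n/\eps+(n^2T/(\eps^2\min\{\alpha,n\}))^{1/3}\bigr)$, capped by the trivial bounds $T$ and $n^2$. This holds for every $\alpha\ge1$, and above a constant ratio it is attained in polynomial time. In particular, no constant-factor algorithm keeps near-linear error for more than $\tO(n)$ updates. If only single updates are protected and $\eps$ is constant, the optimal error at ratio $1+\eta\le 2$ is $\tTheta(\min\{(n^2T)^{1/3},n^{3/2},n/\eta\})$. Even without deletions, the optimal purely additive error over $n^2$ steps is $\tTheta(n^{4/3})$.
\end{abstract}

\section{Introduction}

Correlation clustering~\cite{BBC04} is a standard way to group objects from pairwise judgements. Every pair of $n$ objects is labelled ``+'' (similar) or ``$-$'' (dissimilar), and one looks for a partition that contradicts as few labels as possible. When the objects are people the labels are sensitive, and it is natural to require that the partition be \emph{differentially private} (DP)~\cite{DMNS06} with respect to each label.

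For a single release, the cost of privacy is now understood. Following the first algorithm of Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21}, Cohen-Addad et al.~\cite{CFL22} obtained cost $O(1)\cdot\OPT+\tO(n)$ in polynomial time, and proved that additive error $\Omega(n)$ is necessary. The exponential mechanism~\cite{MT07} gives $\OPT+O(n\log n/\eps)$. Fan and Zou~\cite{FZ26} showed that, for $\delta\le n^{-2}$, this additive term is optimal at every approximation ratio.

Labels change, however, and a clustering has to be refreshed. Under \emph{continual observation}~\cite{DNPR10,CSS11} the algorithm publishes a clustering after each of $T$ updates, and the whole sequence must be private. Edge privacy has two standard readings in this model~\cite{FHO21,RS24}.

\textbf{Item-Level Privacy.} Everything that ever happens between one pair of vertices is hidden.

\textbf{Event-Level Privacy.} One update, or two consecutive updates of the same pair, is hidden. This is the weaker requirement.

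The algorithm of~\cite{CFL22} gives some reason to hope that repeated release is cheap. It spends its $\eps$ on tests that discard unreliable edges and vertices. The clusters that remain are released without noise, because one edge is very unlikely to change them. On a well-clustered graph few tests are in doubt, so little privacy should be lost. We ask for how long near-linear error can be maintained, and whether a worse ratio, which is of no help for one release, helps over time.

\paragraph{Our Results and Technical Overview.}
Call an algorithm \emph{$(\alpha,B)$-accurate} if, for every stream and every time, its cost is at most $\alpha\cdot\OPT+B$ with probability at least $0.9$. Throughout, $T\ge n\ge2$, $0<\eps\le1$ and $0<\delta\le1/(24n)$, and $\tO$ hides powers of $\log(nT/\delta)$. For $\alpha\ge1$ let
\[
B^*=\min\left\{T,\ n^2,\ \frac n\eps+\left(\frac{n^2T}{\eps^2\min\{\alpha,n\}}\right)^{1/3}\right\}.
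\]
Our main result is a lower bound at every ratio.

\begin{theorem}\label{thm:lower}
Every item-level $(\eps,\delta)$-DP algorithm that is $(\alpha,B)$-accurate has $B=\Omega(B^*)$.
\end{theorem}

It is tight in all of $n$, $T$, $\eps$ and $\alpha$.

\begin{theorem}\label{thm:upper}
For every $\alpha\ge1$ there is an item-level $(\eps,\delta)$-DP algorithm that is $(\alpha,\tO(B^*))$-accurate. It runs in polynomial time if $\alpha\ge\alpha_0$, where $\alpha_0$ is an absolute constant.
\end{theorem}

For constant $\eps$, near-linear error is therefore possible exactly when $T=\tO(n\min\{\alpha,n\})$. At any constant ratio the error is $\Omega(n^{4/3})$ over $n^2$ updates, and over $n^4$ updates it is $\Omega(n^2)$, the error of ignoring the input. Under event-level privacy a constant ratio does allow near-linear error, and the trade-off moves to ratios close to $1$.

\begin{theorem}\label{thm:event}
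Let $0\le\eta\le1$. Every event-level $(\eps,\delta)$-DP algorithm that is $(1+\eta,B)$-accurate has
\[
B=\Omega\bigl(\min\{(n^2T)^{1/3},\ n^{3/2},\ n/\eta\}\bigr).
\]
For constant $\eps$ this is tight up to logarithmic factors. On insertion-only streams one still has $B=\Omega(\min\{(n^2T)^{1/3},n^{4/3},n/\sqrt\eta\})$, which is likewise tight for $\eta=0$ and $T\le n^2$.
\end{theorem}

The lower bounds hold even for algorithms that have unlimited time and see the whole stream in advance. The upper bounds are online and hold at all times simultaneously. Those in Theorem~\ref{thm:event}, and in Theorem~\ref{thm:upper} for $\alpha<\alpha_0$, take exponential time. We do not determine the full insertion-only trade-off for $\eta>0$, or the dependence on $\eps$ in Theorem~\ref{thm:event}.

Sections~\ref{sec:alg}--\ref{sec:approx} prove Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves the lower bounds, and can be read directly after Section~\ref{sec:prelim}.

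For Theorem~\ref{thm:lower} we repeatedly redraw a union of cliques in which a fraction of about $1/\min\{\alpha,n\}$ of the vertices is only partly attached. These vertices are few enough that $\alpha\cdot\OPT$ is small, so the algorithm must treat most of the other vertices correctly. Its treatment of a vertex must then change somewhere between ``isolated'' and ``fully attached'', and a fingerprinting argument turns this change into privacy loss.

The algorithm shows that only such partly attached vertices have to pay. Two vertices are in \emph{conflict} if their neighborhoods are neither almost equal nor almost disjoint. We remove a noisy maximal matching of conflicts, and show that the large dense clusters that remain do not depend on any one edge. Only matched vertices are charged, and a vertex that is charged too often is retired. A large matching certifies that $\OPT$ is large, in which case we can afford to discard the attempt. The delicate step is to discard attempts without charging anyone.

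For Theorem~\ref{thm:event} we insert a secret random bipartite graph once. Public edges to two large cliques then steer the vertices on one side. A nearly optimal placement of the other side reveals the signs of linear queries to the secret.

\paragraph{Discussion of Recent Work.}
Eli\'a\v{s} et al.~\cite{EKK26} improved the ratio of~\cite{CFL22} to $1.387$ with additive error $\tO(n)$. We know of no earlier work on private correlation clustering under continual observation. The best lower bound available for it was thus the static $\Omega(n\log n/\eps)$ of~\cite{FZ26}, which Theorems~\ref{thm:lower} and~\ref{thm:event} exceed by polynomial factors.

Polynomial gaps between static and continual release were first shown by Jain et al.~\cite{JRSS23}. From them we take the idea of embedding many queries in one stream, and the analysis of periodic recomputation. For graph statistics see~\cite{FHO21,RS24}, and for mixed multiplicative and additive guarantees on other graph problems see~\cite{ELMZ24}. A bound of the form $\min\{n^{3/2},n/\eta\}$ is known for releasing \emph{all} cuts of a static graph~\cite{EKK26}. It does not apply to releasing one good clustering, whose static error is $O(n\log n)$.

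Our lower bounds use fingerprinting~\cite{BUV14,DSSUV15} with the prior of Tardos~\cite{Tar08}, and reconstruction from Hadamard queries~\cite{DN03,DY08}. Our algorithm builds on neighborhood agreement~\cite{CLM21} and on the noiseless last step of~\cite{CFL22}. Charging individuals for positive answers, and retiring them, is due to Kaplan, Mansour and Stemmer~\cite{KMS21}. Lemma~\ref{lem:svt} is a form of the target charging of Cohen and Lyu~\cite{CL23}, and related accounting appears in~\cite{EKK26}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Correlation clustering.}
The vertex set $V$ is public and $|V|=n$. We identify an instance $G$ with its set of ``+'' pairs, called edges, and a clustering $P$ with the set of pairs that it puts together. Then $\cost(P)=|P\sd G|$, and $\OPT$ is the minimum cost. A $4$-approximation can be computed deterministically in polynomial time~\cite{CGW05}.

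A \emph{stream} is fixed in advance, starts from the empty graph, and has $T$ steps. Each step inserts an absent edge, deletes a present edge, or is empty. The graph after step $t$ is $G_t$, and the output is $P_t$. Our lower bounds also cover guarantees in expectation: by Markov's inequality for $\cost-\OPT$, expected cost $\alpha\OPT+B$ implies $(1+10(\alpha-1),10B)$-accuracy.

\paragraph{Differential privacy.}
Two streams are \emph{item-adjacent} if, for some pair $xy$, they become equal when all updates of $xy$ are replaced by empty steps. They are \emph{event-adjacent} if one arises from the other by emptying one update, or two consecutive updates of the same pair. An algorithm is $(\eps,\delta)$-DP if its output sequences $Y,Y'$ on adjacent streams satisfy $\Pr[Y\in\mathcal E]\le e^\eps\Pr[Y'\in\mathcal E]+\delta$ for every set $\mathcal E$.

\begin{fact}\label{fact:dp}
For such $Y,Y'$ and any function $F$ with $|F|\le K$,
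\[
\E F(Y)\le \E F(Y')+2\eps\,\E|F(Y')|+2\delta K .
\]
\end{fact}
\begin{proof}
Write $F=F_+-F_-$. Integrating tail probabilities over $[0,K]$ gives $\E F_+(Y)\le e^\eps\E F_+(Y')+\delta K$ and $\E F_-(Y)\ge e^{-\eps}\E F_-(Y')-\delta K$. Finally, $|e^{\pm\eps}-1|\le2\eps$.
\end{proof}

The next lemma says that a sequence of noisy tests pays only for its successes.

\begin{lemma}\label{lem:svt}
Let $\Pr$ and $\Pr'$ be the laws of two finite random transcripts, generated step by step. Given the same history, each step either has the same law in both, or is a \emph{test}: a coin with success probabilities $a,a'\in(0,\frac12]$, where $e^{-\theta}\le a/a'\le e^\theta$. Let $S$ count the successful tests. If $L\ge1\ge\eps_0>0$, $m\ge7L$ and $60Lm\theta^2\le\eps_0^2$, then for every set $\mathcal E$ of transcripts
\[
\Pr[\mathcal E]\le e^{\eps_0}{\Pr}'[\mathcal E]+e^{-L}+\Pr[S>m].
\]
\end{lemma}
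\begin{proof}
Let $\lambda=2L/\eps_0$. Then $15\lambda^2\theta^2m\le L$, and so $\lambda\theta\le0.1$. For one test put
\[
\psi(w)=a(a/w)^\lambda+(1-a)\bigl((1-a)/(1-w)\bigr)^\lambda .
\]
We have $\psi(a)=1$ and $\psi'(a)=0$. For $w$ between $a$ and $a'$, both $a/w$ and $(1-a)/(1-w)$ are at most $e^\theta$. (For the latter, note that $a(1-a)\le w(1-w)$ when $a\le w\le\frac12$.) Hence $\psi''(w)\le4\lambda^2e^{3\lambda\theta}/a$. As $|a'-a|\le2\theta a$, Taylor's theorem gives $\psi(a')\le1+11\lambda^2\theta^2a$. The first term of $\psi(a')$ is at least $0.9a$, so multiplying it by $e^{-15\lambda^2\theta^2}$ lowers it by at least $12\lambda^2\theta^2a$.

Let $\Lambda$ be the likelihood ratio of the transcript. By induction over the steps, $\E[\Lambda^\lambda e^{-15\lambda^2\theta^2S}]\le1$. Markov's inequality now gives $\Pr[\Lambda>e^{\eps_0},\,S\le m]\le e^{L-\lambda\eps_0}=e^{-L}$, which implies the lemma.
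\end{proof}

\paragraph{Graph notation.}
The set $N(v)$ consists of $v$ and its neighbors, and $\deg(v)=|N(v)|-1$. We write
\[
c(u,v)=|N(u)\cap N(v)|,\qquad \rho(u,v)=|N(u)\sd N(v)|,\qquad \kappa(u,v)=\min\{c(u,v),\rho(u,v)\}.
\]
Flipping a pair $xy$ changes each of these by at most $2$, and not at all if $\{u,v\}\cap\{x,y\}=\emptyset$.

\section{Private Algorithm for Dynamic Correlation Clustering}\label{sec:alg}

Algorithm~\ref{alg:main} has the following parameters.
\begin{itemize}
\item An integer $j\in[1,n]$ controls the approximation ratio, which will be $O(n/j)$.
\item $L=\lceil20\ln(nT/\delta)\rceil$ and $k=\bigl\lceil\max\{10^5L^3/\eps,\ L^2(jT/(n^2\eps^2))^{1/3}\}\bigr\rceil$. Time is divided into \emph{epochs} of $nk$ steps.
\item The \emph{scales} are the numbers $s\in\{k,2k,4k,\dots\}$ with $s\le n$. There are at most $L$ of them.
\item At scale $s$ we set $\gamma=s/100$, $\theta=4L/\gamma$, $h=\lfloor\eps^2s^2/(10^9L^5)\rfloor\ge10L$, and
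\[
\varphi(\kappa)=\tfrac12\min\{1,e^{\theta(\kappa-\gamma)/2}\}.
\]
\item Each vertex has one counter per scale, initially $0$. It is \emph{retired} at a scale once that counter reaches $h$. Retired vertices still count as members of neighborhoods.
\end{itemize}

\begin{definition}[Blocks]\label{def:block}
Fix a graph and a scale $s$. A set $W\subseteq V$ is \emph{conflict-free} if $\kappa(u,v)\le\gamma$ for all $u,v\in W$. A \emph{block} of a set $W$ is a subset $C\subseteq W$ with $s/2\le|C|\le3s$ such that
\begin{enumerate}
\item[(a)] $\rho(u,v)\le\gamma$ for all $u,v\in C$;
\item[(b)] $c(u,w)\le\gamma$ for all $u\in C$ and $w\in W\setminus C$;
\item[(c)] the \emph{density} $|C|^{-2}\sum_{v\in C}|N(v)\cap C|$ is at least $\frac12$.
\end{enumerate}
\end{definition}

\begin{algorithm}[ht]
\caption{Processing of step $t$}\label{alg:main}
\For{each scale $s$}{
 \While{no attempt at scale $s$ was accepted in this epoch, and fewer than $3L$ were made in this step}{
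  Begin an \emph{attempt}: let $W$ be the set of vertices not retired at scale $s$, and let $M=\emptyset$.\;
  Scan a fixed list that contains each pair $4L$ times. At entry $uv$, if $u,v\in W$, then with probability $\varphi(\kappa(u,v))$, evaluated in $G_t$, add $uv$ to $M$ and remove $u,v$ from $W$.\;
  \emph{Accept} the attempt with probability $e^{-|M|/j}$. If it is accepted, record the blocks of $W$ in $G_t$ and increment the scale-$s$ counters of the vertices matched by $M$.\;
 }
}
Let $H_t$ be the union of the cliques on all blocks recorded in this epoch. Output a $4$-approximate clustering $P_t$ of $H_t$.\;
\end{algorithm}

The threshold in (c) needs no noise, because no block comes near it.

\begin{lemma}\label{lem:dense}
A block $C$ has density at least $0.96$. Moreover $|N(u)|\ge47\gamma$ and $c(u,v)\ge46\gamma$ for all $u,v\in C$.
\end{lemma}
\begin{proof}
Let $p$ be the density, let $A(u,v)$ indicate that $v\in N(u)$, and draw $u,u',v,v'$ independently and uniformly from $C$. By (a), $\Pr[A(u,v)\ne A(u',v)]\le\gamma/|C|\le0.02$. Since $A$ is symmetric, also $\Pr[A(u',v)\ne A(u',v')]\le0.02$. Thus $2p(1-p)=\Pr[A(u,v)\ne A(u',v')]\le0.04$, and $p\ge\frac12$ forces $p\ge0.96$. So some member of $C$ has a neighborhood of size at least $0.96|C|\ge48\gamma$. The remaining claims follow from (a).
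\end{proof}

By this lemma and (b), a block equals $\{u\in W:c(u,v)>\gamma\}$ for each of its members $v$. Hence the blocks of $W$ are disjoint, and the algorithm runs in polynomial time.

\paragraph{Bad events.} Both analyses use the following list.
\begin{enumerate}
\item Some attempt matches a pair with $\kappa\le\gamma/2$.
\item Some attempt ends with a pair in $W$ that has $\kappa>\gamma-2$.
\item Some attempt with $|M|>jL$ is accepted.
\item At some step and scale, $3L$ attempts all have $|M|\le j$ and are all rejected.
\end{enumerate}

\begin{claim}\label{claim:bad}
The probability that any bad event occurs is at most $\delta/100$.
\end{claim}
\begin{proof}
There are at most $3L^2T$ attempts, and the list has at most $2Ln^2$ entries. If $\kappa\le\gamma/2$, then $\varphi(\kappa)\le e^{-L}$. If $\kappa>\gamma-2$, then $\varphi(\kappa)\ge\frac14$, so the pair stays in $W$ with probability at most $(3/4)^{4L}\le e^{-L}$. Event 3 has probability at most $e^{-L}$ per attempt, and event 4 at most $(1-1/e)^{3L}\le e^{-L}$ per step and scale. The total is at most $9L^3n^2Te^{-L}\le9n^2Te^{-L/2}\le\delta/100$.
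\end{proof}

\section{Analysis of Privacy}\label{sec:privacy}

Fix item-adjacent streams. For some pair $xy$, their graphs satisfy $G_t\sd G'_t\subseteq\{xy\}$ at all times. We first show that the blocks reveal nothing beyond $W$.

\begin{lemma}\label{lem:stable}
If $W$ is conflict-free in both $G_t$ and $G'_t$, then it has the same blocks in both.
\end{lemma}
\begin{proof}
Let $C$ be a block in $G_t$, and let primes refer to $G_t'$. We use Lemma~\ref{lem:dense}. For $u,v\in C$ we have $c'(u,v)\ge46\gamma-2>\gamma$, so conflict-freeness gives $\rho'(u,v)\le\gamma$. For $u\in C$ and $w\in W\setminus C$ we have $\rho'(u,w)\ge|N(u)|-c(u,w)-2>\gamma$, so $c'(u,w)\le\gamma$. The density is at least $0.96-2/|C|^2\ge\frac12$. Thus $C$ is a block in $G'_t$. The converse is symmetric.
\end{proof}

Next we show that the sets $W$ are private. Rejected attempts may match $x$ or $y$ many times without raising a counter. To deal with them we reorder the random choices, so that most rejections happen before $x$ and $y$ are examined. Generate each attempt as follows.
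\begin{enumerate}
\item[(i)] Toss the coins of all list entries disjoint from $\{x,y\}$. Let $M_0$ be the matching that the scan would produce if $x$ and $y$ were first removed from $W$.
\item[(ii)] With probability $e^{-|M_0|/j}$ continue. Otherwise reject at once.
\item[(iii)] Run the real scan, using the coins from (i). Toss the coin of an entry meeting $\{x,y\}$ only when it is reached with both endpoints in $W$. These tosses are the \emph{tests}.
\item[(iv)] Accept with probability $e^{-(|M|-|M_0|)/j}$.
\end{enumerate}

\begin{claim}\label{claim:greedy}
We always have $0\le|M|-|M_0|\le2$.
\end{claim}
\begin{proof}
Run the two scans side by side, with current sets $W$ and $W_0$. Initially $|W\sd W_0|=|W|-|W_0|=i$ for some $i\le2$. If an entry is matched in only one scan, then at least one of its endpoints leaves $W\sd W_0$ and at most one enters. So $|W\sd W_0|\le i$ throughout. At the end, $|W|-|W_0|=i-2(|M|-|M_0|)$ lies in $[-i,i]$.
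\end{proof}

Thus (iv) is well defined, and (i)--(iv) simulate the attempt exactly. The \emph{transcript} of a scale lists all coins tossed in this way over the whole stream. It determines the counters, the accepted attempts, and their sets $W$.

\begin{lemma}\label{lem:transcript}
For the two fixed streams, the transcript of each scale is $(\eps/L,2e^{-L})$-DP.
\end{lemma}
\begin{proof}
Given the history, the coins in (i), (ii) and (iv) have the same law on both streams. The success probabilities of a test are at most $\frac12$ and differ by a factor of at most $e^\theta$. We apply Lemma~\ref{lem:svt} with $m=64h$ and $\eps_0=\eps/L$. This is allowed because $\theta=400L/s$ gives
\[
60Lm\theta^2\le\frac{60\cdot64\cdot400^2}{10^9}\cdot\frac{\eps^2}{L^2}\le\eps_0^2 .
\]
It remains to bound $\Pr[S>64h]$. Call an attempt a \emph{hit} if it contains a successful test. A hit contains at most two, so $S>64h$ requires more than $32h$ hits. By Claim~\ref{claim:greedy}, each hit is accepted in (iv) with conditional probability at least $e^{-2}>\frac18$. An accepted hit raises the counter of $x$ or $y$, so at most $2h$ hits are accepted. By a Chernoff bound,
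\[
\Pr[S>64h]\le\Pr[\mathrm{Bin}(32h,\tfrac18)\le2h]\le e^{-h/2}\le e^{-L}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is item-level $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
The scales use independent randomness, and privacy parameters add under composition~\cite{DR14}. So the joint transcript is $(\eps,2Le^{-L})$-DP. Call it \emph{good} if the final set $W$ of every accepted attempt has $\kappa\le\gamma-2$ on all pairs, in the first stream. These sets are then conflict-free in both streams, so by Lemma~\ref{lem:stable} a good transcript yields the same outputs on both.

Given a set of output sequences, apply the privacy inequality to the good transcripts whose outputs lie in it. On the first stream, the transcripts that are not good have probability at most $\delta/100$ by Claim~\ref{claim:bad}. Since $2Le^{-L}+\delta/100\le\delta$, the theorem follows.
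\end{proof}

\section{Analysis of Approximation}\label{sec:approx}

Assume that no bad event occurs, and fix a time $t$. Let $P^*$ be an optimal clustering of $G_t$, with cost $\OPT$, and let $K(v)$ be the cluster of $v$. The \emph{defect} $\df(v)$ is $|N(v)\sd K(v)|$, evaluated in $G_t$, plus the number of updates at $v$ so far in the current epoch. Then $\sum_v\df(v)\le2\OPT+2nk$.

Every graph seen so far in this epoch has $|N(v)\sd K(v)|\le\df(v)$, and therefore
\begin{equation}\label{eq:defect}
\df(u)+\df(v)\ge\begin{cases}\rho(u,v)&\text{if }K(u)=K(v),\\ c(u,v)&\text{otherwise.}\end{cases}
\end{equation}
Let $D_s$ be the set of vertices with defect above $\gamma/4=s/400$. Summing a geometric series for each vertex gives
\begin{equation}\label{eq:D}
\sum_s s|D_s|\le800\sum_v\df(v)=O(\OPT+nk).
\end{equation}
Let $r_s$ be the number of vertices ever retired at scale $s$. Each epoch makes at most $2jL$ increments at this scale, so $r_s\le2jL(T/(nk)+1)/h$. By the choice of $k$ and since $j\le n$,
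\begin{equation}\label{eq:r}
\sum_s s\,r_s=O\left(\frac{jL^6}{\eps^2k}\Bigl(\frac T{nk}+1\Bigr)\right)=O(nk).
\end{equation}

\begin{lemma}\label{lem:accept}
Every scale $s\ge400\,\OPT/j$ has an accepted attempt in the current epoch by time $t$. The final set $W$ of this attempt satisfies $|V\setminus W|\le2|D_s|+r_s$.
\end{lemma}
\begin{proof}
A matched pair has $\kappa>\gamma/2$. In $G_t$ we have $\kappa(u,v)\le|N(u)\sd K(u)|+|N(v)\sd K(v)|$. So every attempt at time $t$ has $|M|\gamma/2\le2\OPT$, which gives $|M|\le j$. As bad event 4 does not occur, an attempt is accepted at time $t$ unless one was accepted earlier in the epoch. By~\eqref{eq:defect}, each pair that it matches meets $D_s$.
\end{proof}

\begin{lemma}\label{lem:extra}
$|H_t\setminus P^*|=O(\OPT+nk)$.
\end{lemma}
\begin{proof}
If $u,v$ share a block at scale $s$, then $c(u,v)\ge46\gamma$ at the time it is recorded. If also $K(u)\ne K(v)$, then one of them lies in $D_s$ by~\eqref{eq:defect}. Scale $s$ thus contributes at most $3s|D_s|$ pairs. Now use~\eqref{eq:D}.
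\end{proof}

\begin{lemma}\label{lem:missing}
$|P^*\setminus H_t|=O((n/j)\OPT+nk)$.
\end{lemma}
\begin{proof}
Let $s_0=\max\{k,400\,\OPT/j\}$. The clusters of size below $2s_0$ contain at most $ns_0$ pairs in total. Every other cluster $K$ has $s\le|K|<2s$ for a scale $s\ge s_0$, and contains at most $2s^2$ pairs. We work with the graph and the conflict-free set $W$ of the accepted attempt at this scale. Put $K^\circ=(K\cap W)\setminus D_s$.

If $|K^\circ|<s/2$, then $K$ contains at most $4s|K\setminus K^\circ|$ pairs. Otherwise pick $v\in K^\circ$, note that $|N(v)|\ge99\gamma$, and let
\[
C_K=\{u\in W:c(u,v)>\gamma\}.
\]
Every $u\in C_K$ has $\rho(u,v)\le\gamma$. Hence for $u,u'\in C_K$ and $w\in W\setminus C_K$,
\[
c(u,u')\ge|N(v)|-2\gamma>\gamma,\qquad \rho(u,w)\ge|N(v)|-c(v,w)-\rho(u,v)>\gamma .
\]
By conflict-freeness, $C_K$ satisfies (a) and (b). By~\eqref{eq:defect} we have $K^\circ\subseteq C_K\subseteq K^\circ\cup D_s$. Each member $u$ determines $C_K$ as $\{u'\in W:c(u,u')>\gamma\}$, and $v\notin C_{K'}$ for $K'\neq K$. So the sets $C_K$ of one scale are disjoint.

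If $|C_K\cap D_s|>s/8$, then $K$ contains at most $16s|C_K\cap D_s|$ pairs. In the remaining case $s/2\le|C_K|\le\frac54|K^\circ|\le3s$, and the density of $C_K$ is at least $|K^\circ|(|K^\circ|-\gamma/4)/|C_K|^2\ge\frac12$. Then $C_K$ is a block, and $H_t$ misses at most $2s|K\setminus K^\circ|$ pairs of $K$.

Altogether the clusters of scale $s$ contribute at most
\[
4s(|V\setminus W|+|D_s|)+16s|D_s|\le28s|D_s|+4s\,r_s
\]
pairs, by Lemma~\ref{lem:accept}. Sum over $s$ using~\eqref{eq:D} and~\eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Singleton clusters cost at most $\min\{T,n^2\}$, so only the third term of $B^*$ needs an algorithm. Since $|P_t\sd H_t|\le4|P^*\sd H_t|$, the triangle inequality and Lemmas~\ref{lem:extra} and~\ref{lem:missing} give
\[
\cost(P_t)\le\OPT+5|P^*\sd H_t|\le\alpha_0\,\frac nj\,\OPT+O\left(\frac{nL^3}\eps+L^2\Bigl(\frac{njT}{\eps^2}\Bigr)^{1/3}\right)
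\]
for an absolute constant $\alpha_0$. With probability at least $1-\delta/100$ this holds for all $t$. If $\alpha\ge\alpha_0$, take $j=\lceil\alpha_0n/\alpha\rceil=O(n/\min\{\alpha,n\})$. Privacy is Theorem~\ref{thm:privacy}.

If $\alpha<\alpha_0$, run the exponential mechanism once every $\tau=\lceil(n^2T/\eps^2)^{1/3}\rceil$ steps. Give each of the $R=\lceil T/\tau\rceil$ runs the parameter $\eps_1=\eps/\sqrt{8R\ln(1/\delta)}$. By advanced composition~\cite{DR14} this is $(\eps,\delta)$-DP. With probability $0.9$, every run is within $O((n\log n+\log T)/\eps_1)$ of optimal, and the excess grows by at most $2\tau$ between runs. The ratio is $1$ and the additive error is $\tO(n/\eps+\tau)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We start with the bound of~\cite{CFL22}, adapted to our notion of accuracy.

\begin{lemma}\label{lem:linear}
Every $(\alpha,B)$-accurate event-level $(\eps,\delta)$-DP algorithm has $B=\Omega(n)$, even on insertion-only streams.
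\end{lemma}
\begin{proof}
Insert each edge of a fixed matching of size $m=\lfloor n/2\rfloor$ independently with probability $\frac12$, each at its own step. Then $\OPT=0$. By privacy, the final clustering errs on each matching pair with probability at least $(1-\delta)/(1+e^\eps)\ge\frac14$. Hence $m/4\le B+0.1m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k$ be an integer with $1\le k\le\min\{n-1,T/n\}$, and suppose that $B\le nk/200$. We show that $k$ must be large. Form as many disjoint groups of $k+1$ vertices as possible. They cover $m\ge n/2$ vertices, and the other vertices stay isolated. Set
\[
q=\frac{10^{-4}}{\min\{\alpha,n\}},\qquad R=\Bigl\lfloor\frac T{nk}\Bigr\rfloor\ge\frac T{2nk},\qquad f(p)=\frac1{\pi\sqrt{p(1-p)}} .
\]

\paragraph{The stream.}
There are $R$ rounds, whose graphs are drawn independently as follows. Each grouped vertex $v$ is independently \emph{blurred} with probability $q$. A blurred vertex draws $p_v\in(0,1)$ from the density $f$, and any other draws $p_v$ uniformly from $\{0,1\}$. Thus $\E p_v=\frac12$. Each pair $uv$ inside a group is then an edge independently with probability $p_up_v$. Let $X_{uv}$ be its indicator.

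Every such pair has one reserved step in each round, at which it is updated if necessary. All other steps are empty. Let $C(v)$ be the cluster of $v$ in the output at the end of the round, and put $z_v=\min\{1,(|C(v)|-1)/k\}$. We add a superscript $r$ when the round matters.

Fix a round and let $g_v(p)=\E[z_v\mid p_v=p]$. This is a polynomial in $p$.

\begin{claim}\label{claim:gap}
$\sum_v(g_v(1)-g_v(0))\ge m/6$.
\end{claim}
\begin{proof}
Clustering the vertices with $p_v=1$ in each group shows that $\OPT$ is at most $k$ times the number of blurred vertices. With probability at least $0.99$ this number is at most $100qm$. In that case $\alpha\OPT\le mk/100$. Indeed, this is immediate if $\alpha\le n$, and if $\alpha>n$ then $100qm<1$ and $\OPT=0$.

So with probability at least $0.89$ the output costs at most $mk/50$. The quantity $e_v=|z_v-\deg(v)/k|$ is at most $1$, and at most $1/k$ times the number of disagreements at $v$. Therefore $\sum_v\E e_v\le0.04m+0.11m=0.15m$.

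Now $g_v(0)=\E[e_v\mid p_v=0]$ and $g_v(1)\ge\frac12-\E[e_v\mid p_v=1]$. Each of the two conditions has probability $(1-q)/2$. The sum in the claim is thus at least $m/2-0.3m/(1-q)\ge m/6$.
\end{proof}

\paragraph{Accuracy forces correlation.}
For each ordered pair $(v,u)$ of distinct vertices in a group, let
\[
\xi_{vu}=\frac{X_{uv}-p_up_v}{f(p_v)\,p_v\,(1-p_up_v)}\quad\text{if $v$ is blurred,}\qquad \xi_{vu}=0\quad\text{otherwise.}
\]
For blurred $v$, the product $f(p_v)\xi_{vu}$ is the derivative in $p_v$ of the log-probability of the observed value of $X_{uv}$. The output depends on $p_v$ only through these indicators. Hence
\[
\E\Bigl[z_v\sum_u\xi_{vu}\Bigr]=q\int_0^1g_v'(p)\,dp=q\,(g_v(1)-g_v(0)).
\]
Writing $F_{vu}=\sum_{r=1}^Rz_v^r\xi^r_{vu}$, Claim~\ref{claim:gap} gives
\begin{equation}\label{eq:corr}
\sum_{(v,u)}\E F_{vu}\ge qRm/6 .
\end{equation}

\paragraph{Privacy limits correlation.}
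Given all the parameters $p$, the variables $\xi^1_{vu},\dots,\xi^R_{vu}$ are independent and have mean zero. Moreover
\[
\E|\xi_{vu}|=q\int_0^12\,\E p_u\,dp=q,\qquad
\E\xi_{vu}^2\le q\int_0^1\frac{dp}{f(p)\,p(1-p)}=\pi^2q .
\]
Empty all updates of $uv$, which gives an item-adjacent stream. Define $F'_{vu}$ with the same $\xi^r_{vu}$, but with $z_v^r$ taken from the output on this stream. Given the parameters, that output is independent of $\xi^1_{vu},\dots,\xi^R_{vu}$. Therefore $\E F'_{vu}=0$ and $\E|F'_{vu}|\le\min\{qR,\pi\sqrt{qR}\}$.

Apply Fact~\ref{fact:dp} for each fixed choice of parameters and stream, with $K=\sum_r|\xi^r_{vu}|$, and average. This yields
\[
\E F_{vu}\le2\eps\min\{qR,\pi\sqrt{qR}\}+2\delta qR .
\]
There are $mk$ ordered pairs, and $2\delta k\le\frac1{12}$. Comparing with~\eqref{eq:corr}, we get $qR\le24\eps k\min\{qR,\pi\sqrt{qR}\}$. Thus $k\ge1/(24\eps)$ and $k^2\ge qR/(24\pi\eps)^2$. Since $R\ge T/(2nk)$, there is an absolute constant $c_1>0$ such that
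\[
k\ge k_0:=c_1\left(\frac1\eps+\Bigl(\frac T{n\eps^2\min\{\alpha,n\}}\Bigr)^{1/3}\right).
\]

If $k_0\le1$, then $B^*=O(n)$ and Lemma~\ref{lem:linear} applies. Otherwise let $k$ be the largest integer with $k<k_0$ and $k\le\min\{n-1,T/n\}$. For this $k$ our supposition must fail, so
\[
B>\frac{nk}{200}\ge\frac{\min\{nk_0,\,n^2,\,T\}}{400}=\Omega(B^*).
\]
This proves Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:event}}

Let $D\ge10^4$ be a perfect square, and set $R=10^4D$ and $w=100\sqrt D\le D$. Let $b$ be the power of two in $(R,2R]$ if deletions are allowed, and the one in $(wR,2wR]$ if they are not. Put $p=D/b$. Let $\chi^1,\dots,\chi^R\in\{\pm1\}^b$ be distinct nonconstant rows of the Sylvester--Hadamard matrix. They are orthogonal, and each sums to zero.

\paragraph{The stream.}
A \emph{gadget} has $22b$ vertices. It contains two cliques $A_+,A_-$ of size $a=10b$, with no edges between them, and two independent sets $V_1,V_2$ of size $b$. Each vertex of $V_2$ is adjacent to all of $A_+\cup A_-$. Each pair in $V_2\times V_1$ is a \emph{secret} edge independently with probability $p$. Let $X_{vi}$ be its indicator minus $p$.

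We build $\lfloor n/(22b)\rfloor$ independent gadgets, reserving one step for each pair inside a gadget. Then come $R$ rounds. At the end of round $r$, each $i\in V_1$ satisfies
\[
|N(i)\cap A_+|-|N(i)\cap A_-|=w\chi^r_i .
\]
With deletions, $i$ starts adjacent to all of $A_+\cup A_-$. Each round restores its missing edges and deletes $w$ edges to the appropriate clique. Without deletions, $i$ starts with $2wR$ edges missing to each clique, and each round inserts at most $2w$ of them.

In both cases $i$ never misses more than $a/4$ edges to either clique once the gadgets are built. The rounds do not depend on the secret, so changing one secret pair gives an event-adjacent stream. The number of steps is at most $11bn+2wRn=O(nD^{3/2})$, and $\OPT\le11bn$ at all times. For now, assume that the stream fits in $T$ steps and that $22b\le n$.

For $y\in\{\pm1\}^{V_1}$ and $z\in\{\pm1\}^{V_2}$, let $P_{y,z}$ be the partition of a gadget into two clusters in which each vertex of $V_1\cup V_2$ joins the clique given by its sign.

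\begin{claim}\label{claim:round}
From any clustering $P$ of a gadget one can compute, without seeing the graph, vectors $y,z$ such that $\cost(P_{y,z})\le\cost(P)$.
\end{claim}
\begin{proof}
Let $C_\pm$ be a cluster with the most vertices of $A_\pm$, and let $e_\pm=|A_\pm\setminus C_\pm|$. Each vertex of $A_\pm$ is separated from at least $e_\pm$ others, so $P$ cuts at least $a(e_++e_-)/2$ clique edges.

If $C_+=C_-$, then $\cost(P)\ge a(e_++e_-)/2+(a-e_+)(a-e_-)\ge a^2/2=50b^2$. (The expression is affine in each variable, so it suffices to check $e_\pm\in\{0,a\}$.) Every $P_{y,z}$ costs at most $2b\cdot22b$, so any $y,z$ will do.

Otherwise move all of $A_\pm$ into $C_\pm$. This saves at least $5b(e_++e_-)$ on pairs within $A_+\cup A_-$, and loses at most $2b(e_++e_-)$ elsewhere. Then move each vertex outside $C_+\cup C_-$ into $C_+$. Each move saves at least $a/2=5b$ on pairs with $A_+$, and loses at most $2b$ elsewhere.
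\end{proof}

At the end of round $r$, restrict the output to each gadget and apply Claim~\ref{claim:round}. Let $m\ge n/44$ be the total size of the sets $V_2$. Stack the vectors $z$ into $z^r\in\{\pm1\}^m$, and the matrices $X$ into an $m\times b$ matrix $\mathbf X$.

\begin{claim}\label{claim:signal}
If $11\eta bn+B\le n\sqrt D/440$, then $\E[(z^r)^\top\mathbf X\chi^r]\ge m\sqrt D/8$ for every $r$.
\end{claim}
\begin{proof}
Write $\chi=\chi^r$, and first consider one gadget. Let $\bar y,\bar z$ be the coordinate sums of $y,z$. A pair in $V_1\cup V_2$ whose signs have product $\sigma$ costs $(1+\sigma)/2$ if it is not an edge, and $(1+\sigma)/2-\sigma$ if it is. Hence $\cost(P_{y,z})$ equals a term independent of $y,z$, minus
\[
\Gamma(y,z)=w\langle\chi,y\rangle+z^\top Xy+p\,\bar y\bar z-(\bar y+\bar z)^2/4 .
\]
The last two terms have a nonpositive sum, and $\langle\chi,y\rangle=b-\|y-\chi\|_1$. So
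\begin{equation}\label{eq:gain}
\Gamma(y,z)\le wb+z^\top X\chi+\Xi,\qquad \Xi:=\max_{y',z'}\bigl(z'^\top X(y'-\chi)-w\|y'-\chi\|_1\bigr)\ge0 .
\end{equation}
To bound $\Xi$, use $\E e^{\beta X_{vi}}\le e^{p\beta^2}$ for $|\beta|\le1$, and let $\lambda=w/(2D)\le\frac12$. If $y'$ differs from $\chi$ in $\ell$ places, then
\[
\E\exp\bigl(\lambda z'^\top X(y'-\chi)-2\lambda w\ell\bigr)\le\exp(4\lambda^2D\ell-2\lambda w\ell)=1 .
\]
Thus $\E e^{\lambda\Xi}\le4^b$, and Jensen's inequality gives $\E\Xi\le b\ln(4)/\lambda\le0.03\,b\sqrt D$.

Let $z^*$ be the sign vector of $X\chi$, with ties broken at random. Since $\chi$ sums to zero,
\begin{equation}\label{eq:best}
\max\Gamma\ge\Gamma(\chi,z^*)=wb+\|X\chi\|_1-(\bar z^*)^2/4 .
\end{equation}
The coordinates of $X\chi$ are independent, and each is a difference of two i.i.d.\ binomials. So $z^*$ is uniform and $\E(\bar z^*)^2=b$. Each coordinate has variance $\nu=D(1-p)\ge D/2$ and fourth moment at most $3\nu^2+\nu\le4\nu^2$. By H\"older's inequality, its expected absolute value is at least $\sqrt\nu/2\ge\sqrt D/3$.

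Now sum over the gadgets. By Claim~\ref{claim:round}, the differences $\max\Gamma-\Gamma(y,z)$ add up to at most $\cost-\OPT$. When the output is accurate, \eqref{eq:gain} and~\eqref{eq:best} therefore give
\[
(z^r)^\top\mathbf X\chi\ge\|\mathbf X\chi\|_1-(11\eta bn+B)-\sum_{\text{gadgets}}\bigl(\Xi+(\bar z^*)^2/4\bigr).
\]
For each $\mathbf X$ this happens with probability at least $0.9$, and the left side is always at least $-\|\mathbf X\chi\|_1$. As $11\eta bn+B\le m\sqrt D/10$, we obtain
\[
\E[(z^r)^\top\mathbf X\chi]\ge m\sqrt D\Bigl(\frac{0.8}3-0.1-0.03-\frac1{4\sqrt D}\Bigr)\ge\frac{m\sqrt D}8 .\qedhere
\]
\end{proof}

\paragraph{Privacy limits correlation.}
The matrix $U=\sum_rz^r(\chi^r)^\top$ is a function of the output, and $|U_{vi}|\le R$. By orthogonality each row of $U$ has Euclidean norm $\sqrt{Rb}$, and hence $\ell_1$-norm at most $b\sqrt R$. Applying Fact~\ref{fact:dp} to one secret pair,
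\[
\E[\mathbf X_{vi}U_{vi}]=p(1-p)\bigl(\E[U_{vi}\mid\text{edge}]-\E[U_{vi}\mid\text{no edge}]\bigr)\le2p\,\E|U_{vi}|+2p\delta R .
\]
Summing over $v$ and $i$ gives $\sum_r\E[(z^r)^\top\mathbf X\chi^r]\le2mD(\sqrt R+\delta R)$. Under the hypothesis of Claim~\ref{claim:signal} we would get
\[
\tfrac1{16}\le\sqrt{D/R}+\delta\sqrt D\le\tfrac1{100}+\tfrac1{24},
\]
which is false. Therefore $11\eta bn+B>n\sqrt D/440$.

Recall that $b=\Theta(D)$ with deletions and $b=\Theta(D^{3/2})$ without. In the two cases, take $D$ to be the largest perfect square not exceeding
\[
c_2\min\{(T/n)^{2/3},\ n,\ \eta^{-2}\}\qquad\text{and}\qquad c_2\min\{(T/n)^{2/3},\ n^{2/3},\ \eta^{-1}\},
\]
respectively, for a small absolute constant $c_2>0$. If $D\ge10^4$, then the stream fits, $22b\le n$, and $11\eta b\le\sqrt D/880$. Hence $B\ge n\sqrt D/880$, which gives both lower bounds. If $D<10^4$, the claimed bound is $O(n)$ and follows from Lemma~\ref{lem:linear}.

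\paragraph{Tightness.}
Let $\eps$ be constant. Theorem~\ref{thm:upper} with $\alpha=1$ gives error $\tO((n^2T)^{1/3})$, which also settles the insertion-only claim.

For the other two terms, use the binary tree mechanism~\cite{DNPR10,CSS11} on every pair; compare the continual release of cuts in~\cite{FHU22}. That is, release the net change of each pair over each dyadic time interval, with Gaussian noise. These values have total $\ell_2$-sensitivity $O(\sqrt{\log T})$ under event-adjacency. At each time we thus obtain private estimates $\hat G_t(e)$ of the edge indicators, with errors that are centered Gaussians of variance $\tO(1)$, independent across pairs.

Output the clustering $P_t$ that minimizes $\sum_{e\in P_t}(1-2\hat G_t(e))$. Without noise this sum would equal $\cost(P_t)-|G_t|$. Let $P^*$ be optimal for $G_t$, and let $x=\cost(P_t)-\OPT$. Take a Gaussian tail bound, and a union bound over the $T$ times and at most $n^n$ clusterings. With probability $0.9$, at all times,
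\[
x^2\le\Lambda\,|P_t\sd P^*|\le\Lambda(2\OPT+x)\qquad\text{for some }\Lambda=\tO(n).
\]
Hence $x\le\Lambda+\sqrt{2\Lambda\OPT}$. This is $\tO(n^{3/2})$ because $\OPT\le n^2$, and for $\eta>0$ it is also at most $\eta\OPT+\Lambda+\Lambda/(2\eta)$. This completes the proof of Theorem~\ref{thm:event}.\qed

\end{document}
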